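# Efficient estimation of probabilistic index models for hierarchical survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic index models describe how prioritized comparisons of fatal and nonfatal events depend on covariates. Fang, Cao, Mao and Li (2026) constructed three censoring weighted estimators and ordered the variances of their single-pair scores. They left open whether the coefficient estimators are ordered in the same way. We show that the order can be reversed by arbitrarily large factors. We then construct an estimator with the smallest asymptotic covariance over all pairwise instruments and all censoring augmentations. Under a Cox censoring model, it needs no joint model for the event times and no smoothness of their distribution. A cross-fitted version is doubly robust. Using submodels that preserve every conditional probabilistic index exactly, we prove under regularity conditions that its covariance is the semiparametric efficiency bound. This bound can be arbitrarily smaller than the covariance of the best augmentation of the standard equation. Under a completeness condition, a null randomized treatment effect is estimated as precisely as if the outcome family were known.

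**Keywords:** Composite endpoints, inverse probability of censoring weighting, probabilistic index model, semiparametric efficiency, win statistics.

## 1 Introduction

Hierarchical endpoints compare two patients on death first and use less serious events to break ties (Pocock et al., 2012). The probabilistic index model (PIM) of Thas et al. (2012) turns such comparisons into a regression. For right-censored hierarchical outcomes, Fang et al. (2026) developed complete history weighting (CHW), resolved comparison weighting (RCW), and conditional tie weighting (CTW), the last extending Fang and Li (2026a). Their Theorem 1 gives asymptotic normality. Their Theorem 2 shows that the variance of a single pair score decreases from CHW to RCW to CTW. As they note, this does not order the coefficient estimators, whose covariances depend on overlapping pairs and on the fitted weights.

Two lines of work address efficiency. The first augments a given estimating equation, following Robins and Rotnitzky (1992) and, for U-statistics, Datta et al. (2010). Huang et al. (2026) obtained doubly robust win-ratio regression in this way. Fang and Li (2026b) and Li (2026) treated marginal win probabilities. These estimators are efficient for a functional of an unrestricted outcome distribution, provided an outcome model is estimated consistently. The second line uses the regression model itself. For uncensored outcomes, Vermeulen et al. (2023) characterized the class of PIM estimators and identified a locally efficient member. They found that the standard estimator lost little in the settings they studied.

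In this paper, we optimize over the pairwise instrument and the censoring augmentation together, without a working model for either. The resulting estimator is never less precise asymptotically than CHW, RCW, or any augmented pair estimator (Theorem 1). It attains the semiparametric bound (Theorem 2) and has a doubly robust version (Theorem 3). We also answer the ordering question negatively and show that the gain over optimal augmentation of the standard equation is unbounded (Proposition 1). Proposition 2 evaluates the optimal variance for a randomized treatment.

## 2 The probabilistic index and its estimating functions

Fix a restriction time $L$. Individual $i$ has covariates $X_i$, death time $D_i$, and nonfatal event times $T_{1i},\ldots,T_{Qi}$. Put $Y_{0i}=D_i\wedge L$, $Y_{qi}=T_{qi}\wedge Y_{0i}$, and $Y_i=(Y_{0i},\ldots,Y_{Qi})$. The full record is $\mathcal F_i=(X_i,Y_i)$, and the history at time $t$ is $\mathcal F_i(t)=(X_i,Y_{1i}\wedge t,\ldots,Y_{Qi}\wedge t)$.

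The censoring time satisfies $P(C_i\ge t\mid\mathcal F_i)=S(t\mid X_i)=e^{-\Lambda(t\mid X_i)}$. The observed record $O_i$ contains $\Delta_i=I(C_i\ge Y_{0i})$, together with $\mathcal F_i$ if $\Delta_i=1$ and $\{C_i,\mathcal F_i(C_i)\}$ otherwise.

The response $H_{ij}=h(Y_i,Y_j)$ is $1$, $1/2$, or $0$ according as $Y_i$ is lexicographically larger than, equal to, or smaller than $Y_j$. For a subvector $V_i$ of $X_i$ and a known antisymmetric function $Z_{ij}$ of $(V_i,V_j)$, the PIM is
$$
E(H_{ij}\mid V_i,V_j)=\mu_{ij}(\beta)=g^{-1}(\beta^\top Z_{ij}),\qquad \beta\in\mathbb R^p. \tag{1}
$$
The standard instrument $K^0_{ij}(\beta)$ is $\partial\mu_{ij}/\partial\beta$ divided by a working variance. The target $\beta^0$ solves
$$
E[K^0_{12}(\beta)\{H_{12}-\mu_{12}(\beta)\}]=0. \tag{2}
$$

We consider two models. In $\mathcal M_{\rm P}$, equation (1) holds. In $\mathcal M_{\rm W}$, the law of $\mathcal F$ is unrestricted and (1) is a working model. A scalar instrument is *admissible* if
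$$
K_{12}(\beta)=u^\top K^0_{12}(\beta)+\kappa(V_1,V_2),\qquad u\in\mathbb R^p,
$$
where $\kappa$ is antisymmetric and square integrable in $\mathcal M_{\rm P}$, and $\kappa=0$ in $\mathcal M_{\rm W}$. Its projection and derivative, both at $\beta^0$, are
$$
\psi_K(\mathcal F_1)=2E\{K_{12}(H_{12}-\mu_{12})\mid\mathcal F_1\},\qquad
a_K=-\partial_\beta E\{K_{12}(H_{12}-\mu_{12})\}.
$$

An asymptotically linear estimator is an *augmented pair estimator* if each coordinate $f_l$ of its influence function satisfies $E(f_l\mid\mathcal F)=\psi_K$ for an admissible $K$ whose $a_K$ is the $l$th unit vector. This class contains CHW, RCW, and their augmented versions. The best variance it allows for a contrast $c$ is
$$
c^\top\Omega c=\inf\{Ef(O)^2:\ E(f\mid\mathcal F)=\psi_K,\ a_K=c,\ K\text{ admissible}\}. \tag{3}
$$
Lemma 2 shows that the infimum is a quadratic form. We write $\Omega^{\rm P}$ and $\Omega^{\rm W}$ for its matrix in the two models. All covariances use the $\sqrt n$ scale.

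## 3 Two optimally combined estimation schemes

### 3.1 Combined pair and balancing equations

Define
$$
W_i(t)=\frac{I(C_i\ge t\wedge Y_{0i})}{S(t\wedge Y_{0i}\mid X_i)},\qquad W_i=W_i(L).
$$
A *basis function* of a vector is a monomial in its coordinates after the map $x\mapsto(2/\pi)\arctan x$. Let $\kappa_1,\kappa_2,\ldots$ enumerate the functions $a(v)b(v')-b(v)a(v')$ formed from basis functions $a,b$. Let $(s_k,b_k)$ enumerate pairs consisting of a rational time in $[0,L)$ and a basis function of the history. The balancing functions
$$
\xi_{ki}=b_k\{\mathcal F_i(s_k)\}\{W_i(s_k)-W_i\}
$$
are observed and have mean zero. They are continuous-time versions of the calibration restrictions of Yiu and Su (2022).

Set $\mathbf K_{ij}=(K^0_{ij},\{\kappa_k(V_i,V_j)/k\}_{k\ge1})$ in $\mathcal M_{\rm P}$ and $\mathbf K_{ij}=K^0_{ij}$ in $\mathcal M_{\rm W}$. The stacked contribution is
$$
U_{ij}(\beta)=\Big(W_iW_j\mathbf K_{ij}(\beta)\{H_{ij}-\mu_{ij}(\beta)\},\ \Big\{\frac{\xi_{ki}+\xi_{kj}}{2k}\Big\}_{k\ge1}\Big)\in\ell^2. \tag{4}
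$$
Obtain $\hat U_{ij}$ by substituting the fitted $S$ and setting coordinates with $k>n$ to zero. At most $2n+p$ coordinates remain. Let $\hat\Psi(\beta)$ be the average of $\hat U_{ij}(\beta)$ over pairs.

Take a $\sqrt n$-consistent preliminary estimator $\tilde\beta$, such as RCW. Writing $*$ for the transpose or adjoint, define
$$
\hat A=-\partial_{\beta^\top}\hat\Psi(\tilde\beta),\qquad
\hat\psi_i=\frac2{n-1}\sum_{j\ne i}\hat U_{ij}(\tilde\beta),\qquad
\hat\Sigma=\frac1n\sum_i\hat\psi_i\hat\psi_i^*.
$$
For a ridge parameter $\lambda_n>0$, the estimator is
$$
\hat\beta=\tilde\beta+\hat G\hat\Psi(\tilde\beta),\qquad
\hat G=\hat\Omega\hat A^*(\hat\Sigma+\lambda_n)^{-1},\qquad
\hat\Omega=\{\hat A^*(\hat\Sigma+\lambda_n)^{-1}\hat A\}^{-1}. \tag{5}
$$
Reaching an efficiency bound through many moments goes back to Chamberlain (1987); see Graham (2011) for missing data. The ridge step follows Carrasco and Florens (2000).

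### 3.2 A doubly robust version

Let $Q_t$ be the conditional law of $Y$ given $\mathcal F(t)$ and $Y_0>t$. Define
$$
J_i(t)=I(C_i\wedge Y_{0i}\ge t),\qquad
M_i(t)=I(C_i\le t,\Delta_i=0)-\int_0^tJ_i(s)\,d\Lambda(s\mid X_i),
$$
and the signed measure
$$
\nu_i=W_i\delta_{Y_i}+\int_0^L\frac{Q_t\{\cdot\mid\mathcal F_i(t)\}}{S(t\mid X_i)}\,dM_i(t).
$$
Replace (4) by
$$
U_{ij}(\beta)=\mathbf K_{ij}(\beta)\iint\{h(y,y')-\mu_{ij}(\beta)\}\,\nu_i(dy)\nu_j(dy'). \tag{6}
$$
Correcting both members of a pair in this way follows Fang and Li (2026b). Split the sample into three folds of nearly equal size. For each pair, use estimates $\hat S,\hat Q$ from the first fold containing neither member. Take $\tilde\beta$ to be the local root of the first $p$ equations, and apply (5).

## 4 Asymptotic theory and the efficiency bound

Conditions C.1–C.3 in Appendix A1 are the sampling, boundedness, and Cox model conditions used for CHW and RCW. They place no model on the joint distribution of the event times.

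**Theorem 1.** *In either model, assume C.1–C.3, $\lambda_n\to0$, and $n\lambda_n^3\to\infty$. The estimator in Section 3.1 satisfies*
$$
\sqrt n(\hat\beta-\beta^0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+o_p(1)\xrightarrow{d}N(0,\Omega),\qquad
\hat\Omega\xrightarrow{p}\Omega, \tag{7}
$$
*where $\Omega=\operatorname{Var}\varphi$ is given by (3). Every augmented pair estimator with influence function $f$ satisfies*
$$
\operatorname{Var}f-\Omega=\operatorname{Var}(f-\varphi)\succeq0. \tag{8}
$$
*In particular, $\Omega^{\rm W}\preceq\Omega^{\rm CHW}$ and $\Omega^{\rm W}\preceq\Omega^{\rm RCW}$. When the PIM holds, $\Omega^{\rm P}\preceq\Omega^{\rm W}$.*

These comparisons concern the coefficient estimators and include the effect of fitting the weights. The single choice $\lambda_n=n^{-1/4}$ works for every distribution satisfying the conditions.

CTW uses an additional joint model, which can carry further information. That information can be retained.

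**Corollary 1.** *Assume also that CTW is asymptotically linear and that its estimated influence values $\hat\varphi_i^{\rm CTW}$ are consistent in empirical mean square, as established by Fang et al. (2026) under their conditions. For a contrast $c$, let $\hat\alpha\in[0,1]$ minimize*
$$
\sum_i\big[c^\top\{(1-\alpha)\hat G\hat\psi_i+\alpha\hat\varphi_i^{\rm CTW}\}\big]^2.
$$
*Then $c^\top\{(1-\hat\alpha)\hat\beta+\hat\alpha\hat\beta^{\rm CTW}\}$ is asymptotically normal, with variance no larger than that of $\hat\beta$, CHW, RCW, or CTW for this contrast.*

We next compare with all regular estimators. The PIM imposes a quadratic constraint on the outcome laws for every pair of covariate values, so a lower bound needs submodels that satisfy all these constraints at once. Conditions E.1–E.3 in Appendix A1 permit this construction.

**Theorem 2.** *Assume C.1–C.2 and, in $\mathcal M_{\rm P}$, E.1–E.3. Then $\varphi$ is the efficient influence function, whether $S$ is known, follows a Cox model, or is unrestricted. The limit law of every regular estimator has covariance at least $\Omega$. Every estimator with the expansion (7) is regular and efficient.*

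The Cox model can be replaced by flexible fits. With the fits held fixed and expectations taken over a new individual, let
$$
e_n^2=E\|\hat\nu-\nu\|_{\rm TV}^2,\qquad
r_n=E\int_0^{Y_0}\|\hat Q_t-Q_t\|_{\rm TV}\,|d(\hat\Lambda-\Lambda)(t\mid X)|,
$$
each maximized over the three folds.

**Theorem 3.** *In either model, assume C.1–C.2 and $\lambda_n\to0$. Let $\hat S=e^{-\hat\Lambda}$ be a continuous survival function bounded below by a positive constant, and let $\hat Q_t$ be a probability kernel. The estimator in Section 3.2 has the following properties.*

*(a) If $e_n+\sqrt n\,r_n=O_p(\varepsilon_n)$, where $\varepsilon_n\ge n^{-1/2}$ and $\varepsilon_n^2/\lambda_n^3\to0$, then (7) holds with the same $\varphi$.*

*(b) If $r_n=o_p(\lambda_n^{1/2})$ and $n\lambda_n\to\infty$, then it is consistent.*

For example, with $\lambda_n=1/\log n$, part (a) holds if $e_n+\sqrt n\,r_n$ vanishes at any polynomial rate. Part (b) allows either fit to be inconsistent.

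## 5 Efficiency comparisons

### 5.1 Reversal of the pairwise ordering

**Proposition 1.** *For every $N>1$, there is a correctly specified logit PIM satisfying C.1–C.3, with one covariate, one nonfatal event, and independent censoring with $S(L)=1/2$, for which*
$$
\Omega^{\rm CTW}>N\Omega^{\rm RCW}>N^2\Omega^{\rm CHW},\qquad
\Omega^{\rm CHW}\ge\Omega^{\rm W}>\Omega^{\rm P}=0.
$$
*Here CTW uses the true tie probabilities, and $S$ is known or estimated without covariates.*

Thus neither of the two pairwise inequalities transfers to the coefficients, even up to a constant. In this example, our estimator for $\mathcal M_{\rm P}$ converges faster than $n^{-1/2}$, whereas no augmentation of the standard equation does.

### 5.2 A randomized treatment

Let $R$ be a function of $Y$ such that $H_{12}=1/2+k(R_1,R_2)$ almost surely, with $k$ bounded and antisymmetric. One may take $R=Y$ or a scalar score representing the hierarchy. Define $T:L_0^2(P_R)\to L^2(P_V)$ by
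$$
(Te)(v)=E\{e(R_1)k(R_1,R_2)\mid V_2=v\}, \tag{9}
$$
where the subscript $0$ denotes mean zero. Injectivity of $T$ is a completeness condition on the conditional outcome laws.

**Proposition 2.** *Assume C.1–C.2, $X=V=(B,V^\circ)$, and $Z_{12}=V_1-V_2$. Suppose the treatment $B$ is independent of $(V^\circ,Y,C)$ and has coefficient zero. Let $R$ given $V$ have law $F_\eta$, where $\eta=V^\top\beta^0$. Assume that the family $\{F_u\}$ is differentiable in quadratic mean with score $\ell_u$ and satisfies*
$$
\iint k\,dF_u\,dF_{u'}=g^{-1}(u-u')-1/2.
$$
*Put $\ell=\ell_\eta(R)$. If $0<E\ell^2<\infty$ and $T$ is injective, then*
$$
\Omega^{\rm P}_{11}=\frac1{\operatorname{Var}(B)\,\mathcal I},\qquad
\mathcal I=\min\big\{E\{E(s\mid O)^2\}:\ s\in L^2(V^\circ,Y),\ E(s\mid V^\circ,R)=\ell\big\}.
$$

Without censoring, $\mathcal I=E\ell^2$. The variance is then the Cramér–Rao bound in the parametric model $R\mid V\sim F_{\alpha+\beta^\top V}$, although the estimator does not use the family $F_u$.

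For proportional hazards, take $F_u$ exponential with mean $e^u$, which gives the logit PIM. Here $-Te$ is the Laplace transform of $e\,dP_R$ at $e^{-\eta}$. Hence $T$ is injective whenever the bounded index $\eta$ has infinite support. Without censoring, $\Omega^{\rm P}_{11}=1/\operatorname{Var}(B)$, the variance of the Cox partial likelihood estimator. The standard equation has projection variance $\operatorname{Var}(V)/3$ and derivative $\operatorname{Var}(V)/2$ at $\beta^0=0$. Its treatment variance therefore tends to $4/\{3\operatorname{Var}(B)\}$ as the prognostic coefficients tend to zero.

## 6 Discussion

Retaining more pairs does not guarantee more precise coefficients. Combining pair and balancing equations does give an asymptotic guarantee. The version for $\mathcal M_{\rm W}$ keeps the usual target under misspecification. The version for $\mathcal M_{\rm P}$ can gain more, but it relies on the PIM being correct.

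The results are pointwise and asymptotic. We have not studied finite-sample performance or data-driven choice of $\lambda_n$. The gain in Proposition 2 may require large samples when the prognostic effects are weak. If E.1–E.3 fail, Theorem 1 still gives optimality among augmented pair estimators, but we do not claim a bound for all regular estimators in $\mathcal M_{\rm P}$.

# Appendix

## Overview of the appendix

Section A1 lists the conditions. Section A2 identifies the optimal influence function. Section A3 proves Theorems 1 and 3 and Corollary 1. Section A4 proves Theorem 2, and Section A5 proves the propositions. We write $\mathbb P_n$ for the average over individuals.

## A1 Regularity conditions

**Condition C.1.** The individuals are independent and identically distributed. The function $S(t\mid X)$ is continuous on $[0,L]$, and $S(L\mid X)\ge\epsilon>0$.

**Condition C.2.** The vector $Z_{12}$ is bounded, $g^{-1}(-u)=1-g^{-1}(u)$, and $K^0$ is antisymmetric. The functions $\mu_{12}$ and $K^0_{12}$ and their first two derivatives are uniformly bounded near $\beta^0$. The derivative of (2) at $\beta^0$ is nonsingular.

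**Condition C.3.** Either $S$ is known, or $\Lambda(t\mid X)=\Lambda_0(t)e^{\gamma^\top X^C}$ for a bounded subvector $X^C$. In the second case, $P(Y_0=L)>0$, the Cox information $I_C$ is nonsingular, and the partial likelihood and Breslow estimators are computed on $[0,L]$.

The next three conditions are used only for the lower bound in $\mathcal M_{\rm P}$. They need hold for just one choice of $R$ in (9). A *path* is a curve of full data laws through the true law, differentiable in quadratic mean, along which the coefficient is continuous.

**Condition E.1.** The law of $R$ given $V=v$ has a density $f_v$ with respect to $P_R$, uniformly bounded away from zero and infinity.

**Condition E.2.** Bounded functions are dense in $\ker T$.

**Condition E.3.** For each $l\le p$, there is a path in $\mathcal M_{\rm P}$ along which the derivative of $\beta$ is the $l$th unit vector.

Condition E.2 holds if $T$ is injective. It also holds if $V$ has finite support, since $\ker T$ then has finite codimension. Section A4.3 verifies all three conditions in an example with continuous covariates.

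## A2 Properties of the estimating functions

For (4) with the true $S$, let
$$
\psi(O_1)=2E\{U_{12}(\beta^0)\mid O_1\},\qquad
\Sigma=E\psi\psi^*,\qquad A=-\partial_{\beta^\top}EU_{12}(\beta^0).
$$
The coordinates of $\psi$ are the functions $W\psi_K$, for $K$ a coordinate of $\mathbf K$, and the functions $\xi_k/k$. Thus $\psi$ is bounded in $\ell^2$ and has mean zero. By C.2, $A:\mathbb R^p\to\ell^2$ is injective.

Let $\mathcal G^F$ be the $L^2$ closure of the admissible $\psi_K$, and put
$$
\mathcal T=\{f\in L^2(O):E(f\mid\mathcal F)=0\},\qquad
\mathcal G=\{f\in L^2(O):E(f\mid\mathcal F)\in\mathcal G^F\}.
$$
The process $M$ is a martingale in the filtration that contains $\mathcal F$ at time zero. Direct integration gives, almost surely,
$$
W(s)=1-\int_0^s\frac{dM(t)}{S(t\mid X)}. \tag{A.1}
$$

**Lemma 1.** *(a) The space $\mathcal T$ consists of the square-integrable integrals $\int a\{t,\mathcal F(t)\}\,dM(t)$, and is the closed span of the $\xi_k$.*

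*(b) If $f\in L^2(O)$ and $E(f\mid\mathcal F)=\psi_K$ for an admissible $K$, there are $u_m\in\ell^2$ with $\langle u_m,\psi\rangle\to f$ and $A^*u_m\to a_K$. The closure of $\{\langle u,\psi\rangle:u\in\ell^2\}$ is $\mathcal G$.*

*Proof.* The integral representation is due to Robins and Rotnitzky (1992); we include the argument. Let $\rho$ be the subprobability law of $\{C,\mathcal F(C)\}$ on $\Delta=0$. The map $a\mapsto\int a\,dM$ is an isometry from $L^2(\rho)$ into $\mathcal T$. For $f\in\mathcal T$, let $f_0\{t,\mathcal F(t)\}$ be its value for a record censored at $t$. Suppressing the history, set
$$
a(t)=f_0(t)+S(t)^{-1}\int_0^tf_0S\,d\Lambda.
$$
Positivity gives $a\in L^2(\rho)$, and $a(t)-\int_0^ta\,d\Lambda=f_0(t)$. Hence $f-\int a\,dM$ vanishes on $\Delta=0$. It has conditional mean zero given $\mathcal F$, so it also vanishes on $\Delta=1$.

By (A.1), the integrand of $\xi_k$ is $I(t>s_k)b_k\{\mathcal F(s_k)\}/S(t\mid X)$. Division by $S$ is an isomorphism of $L^2(\rho)$, so it suffices to consider the numerators. For $s<s'$, the vector $\mathcal F(s)$ is a continuous function of $\mathcal F(s')$. Polynomial approximation in the transformed coordinates therefore puts $I(s<t\le s')b\{\mathcal F(s)\}$ in their closed span, for rational $s,s'$ and continuous $b$. Since $t\mapsto\mathcal F(t)$ is 1-Lipschitz, sums of these functions approximate every continuous function on the compact transformed domain. Such functions are dense in $L^2(\rho)$, proving (a).

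For (b), note that $f-W\psi_K\in\mathcal T$ and that the balancing rows of $A$ are zero. In $\mathcal M_{\rm P}$, the $\kappa_k$ have dense span among antisymmetric $L^2$ functions, and $\kappa\mapsto(W\psi_\kappa,a_\kappa)$ is continuous. This gives the approximation. Conversely, each $\langle u,\psi\rangle$ has conditional mean $\psi_K$ for an admissible $K$ with $a_K=A^*u$. The last assertion follows because $W$ is bounded and $f-WE(f\mid\mathcal F)\in\mathcal T$. ∎

Let $\mathcal A_c$ be the set of $L^2$ limits of $\langle u_m,\psi\rangle$ with $A^*u_m\to c$. Adding $A(A^*A)^{-1}(c-A^*u_m)$ to $u_m$ shows that $\mathcal A_c$ is the closure of $\{\langle u,\psi\rangle:A^*u=c\}$. It is a closed affine space parallel to $\mathcal A_0$, and $\mathcal T\subset\mathcal A_0$. By Lemma 1, the right side of (3) is the minimum squared norm in $\mathcal A_c$.

Define $\Omega_\lambda=\{A^*(\Sigma+\lambda)^{-1}A\}^{-1}$ and $G_\lambda=\Omega_\lambda A^*(\Sigma+\lambda)^{-1}$.

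**Lemma 2.** *There is $\varphi\in L^2(O)^p$ such that $c^\top\varphi$ is the minimum norm element of $\mathcal A_c$ for every $c$. Its coordinates are orthogonal to $\mathcal A_0$. As $\lambda\downarrow0$, $G_\lambda\psi\to\varphi$ in $L^2$ and $\Omega_\lambda\downarrow E\varphi\varphi^\top=\Omega$.*

*Proof.* The vector $u_\lambda=G_\lambda^*c$ minimizes $E\langle u,\psi\rangle^2+\lambda\|u\|^2$ subject to $A^*u=c$. The minimum is $c^\top\Omega_\lambda c$. Comparison with any fixed feasible $u$ shows that it decreases to the minimum squared norm in $\mathcal A_c$. Thus $\langle u_\lambda,\psi\rangle=c^\top G_\lambda\psi$ is a minimizing family. By Pythagoras' theorem, it converges to the minimum norm element, which is orthogonal to $\mathcal A_0$. The limit is linear in $c$. ∎

## A3 Asymptotic normality and covariance estimation

### A3.1 The ridge step

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto a closed subspace of $\mathcal T$, applied coordinatewise. Suppose $\lambda_n\to0$, $\varepsilon_n^2/\lambda_n^3\to0$, and*
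$$
\|\hat A-A\|+\Big\{\frac1n\sum_i\|\hat\psi_i-\psi(O_i)\|^2\Big\}^{1/2}=O_p(\varepsilon_n), \tag{A.2}
$$
$$
\hat\Psi(\tilde\beta)+\hat A(\tilde\beta-\beta^0)=\mathbb P_n(I-\Pi)\psi+O_p(n^{-1/2}\varepsilon_n). \tag{A.3}
$$
*Then (7) holds, and $n^{-1}\sum_i\|\hat G\hat\psi_i-\varphi(O_i)\|^2=o_p(1)$.*

*Proof.* Write $\lambda=\lambda_n\le1$ and $\Sigma_\lambda=\Sigma+\lambda$. Condition (A.2) gives $\|\hat\Sigma-\Sigma\|=O_p(\varepsilon_n)$. Put
$$
\Gamma=\Sigma_\lambda^{-1/2}A\Omega_\lambda^{1/2},\qquad
\hat\Gamma=\Sigma_\lambda^{-1/2}\hat A\Omega_\lambda^{1/2},\qquad
\Theta=\Sigma_\lambda^{1/2}(\hat\Sigma+\lambda)^{-1}\Sigma_\lambda^{1/2}.
$$
We have $\Gamma^*\Gamma=I$ and $\Omega_\lambda\preceq\Omega_1$. Consequently $\|\hat\Gamma-\Gamma\|+\|\Theta-I\|=O_p(\varepsilon_n/\lambda)$. The identities
$$
\hat\Omega=\Omega_\lambda^{1/2}(\hat\Gamma^*\Theta\hat\Gamma)^{-1}\Omega_\lambda^{1/2},\quad
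\hat G=\Omega_\lambda^{1/2}(\hat\Gamma^*\Theta\hat\Gamma)^{-1}\hat\Gamma^*\Theta\Sigma_\lambda^{-1/2},\quad
G_\lambda=\Omega_\lambda^{1/2}\Gamma^*\Sigma_\lambda^{-1/2}
$$
then give
$$
\hat\Omega-\Omega_\lambda=o_p(1),\qquad
\|\hat G-G_\lambda\|=O_p(\varepsilon_n\lambda^{-3/2})=o_p(1),\qquad
\|\hat G\|=O_p(\lambda^{-1/2}).
$$

Since $\hat G\hat A=I$, the error $\hat\beta-\beta^0$ is $\hat G$ applied to the left side of (A.3). Also $\|\mathbb P_n(I-\Pi)\psi\|=O_p(n^{-1/2})$. Hence
$$
\hat\beta-\beta^0=\mathbb P_n(I-\Pi)G_\lambda\psi+o_p(n^{-1/2}).
$$
By Lemma 2, the deterministic mean zero function $(I-\Pi)G_\lambda\psi$ converges in $L^2$ to $(I-\Pi)\varphi=\varphi$. This proves (7). The last assertion follows from the same bounds and
$$
\hat G\hat\psi_i-\varphi=\hat G(\hat\psi_i-\psi)+(\hat G-G_\lambda)\psi+(G_\lambda\psi-\varphi).\qquad ∎
$$

### A3.2 Effect of fitting the censoring model

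**Lemma 4.** *Under C.1–C.3, (A.2) and (A.3) hold with $\varepsilon_n=n^{-1/2}$.*

*Proof.* We treat the Cox case. For known $S$, omit its estimation and take $\Pi=0$.

Put $m_j(t)=E\{J(t)e^{\gamma^\top X^C}(X^C)^{\otimes j}\}$ for $j=0,1,2$. Let $\bar x=m_1/m_0$, $\zeta=I_C^{-1}\int(X^C-\bar x)\,dM$, and
$$
\iota(O;t,x)=e^{\gamma^\top x}\Big\{\int_0^t\frac{dM}{m_0}+\zeta^\top\int_0^t(x-\bar x)\,d\Lambda_0\Big\}.
$$
The function $m_0$ is bounded away from zero, so $\iota$ is bounded. We need the usual Cox expansion with an explicit remainder:
$$
\sup_{t,x}|\hat\Lambda(t\mid x)-\Lambda(t\mid x)-\mathbb P_n\iota(\cdot\,;t,x)|=O_p(n^{-1}). \tag{A.4}
$$

We have $\hat\gamma-\gamma=O_p(n^{-1/2})$ (Andersen and Gill, 1982). The empirical versions of $m_j$ converge uniformly at rate $n^{-1/2}$, being bounded weighted empirical survival functions. At the true $\gamma$, the normalized partial likelihood score and the Breslow error are martingale integrals. Replacing their empirical integrands by the population versions leaves martingales with predictable variation $O_p(n^{-2})$. By Lenglart's inequality these are uniformly $O_p(n^{-1})$. The same bounds show that the derivatives of the score and the Breslow estimator in $\gamma$ equal $-I_C$ and $-\int_0^t\bar x\,d\Lambda_0$, up to uniform errors $O_p(n^{-1/2})$. The second derivatives are bounded in probability. Taylor expansion proves (A.4). Using left limits makes no difference, since the Breslow jumps are $O_p(n^{-1})$.

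Expand the exponential weights in (4) and substitute (A.4). The remainder is $O_p(n^{-1})$ in $\ell^2$. The linear term is an average over three records, with kernel $\dot U_{12}[\iota(O_3;\cdot)]$, where the dot denotes the derivative in $\Lambda$. This kernel has mean zero given $(O_1,O_2)$, and coordinates with index $k$ are bounded by a constant times $1/k$. Its Hoeffding decomposition, including repeated indices, leaves a remainder with coordinatewise second moment $O\{(kn)^{-2}\}$. Summing over $k$ gives
$$
\hat\Psi(\beta^0)=\mathbb P_n(\psi+b)+O_p(n^{-1}),\qquad b(o)=E\dot U_{12}[\iota(o;\cdot)]. \tag{A.5}
$$
Truncation does not affect this expansion, because the discarded part of $\mathbb P_n(\psi+b)$ has second moment $O(n^{-1}\sum_{k>n}k^{-2})$.

We now identify $b$. Each coordinate of $\psi$ is a sum of terms $\alpha(\mathcal F)W(s)$. By (A.1), such a term equals $\alpha-\int a\,dM$, where $a(t)=\alpha I(t\le s)/S(t\mid X)$. Its contribution to the derivative of the population equation in a direction $\delta\Lambda$ is
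$$
E\{\alpha\,\delta\Lambda(s\wedge Y_0\mid X)\}=E\int a(t)J(t)\,\delta\Lambda(dt\mid X).
$$
For a pair coordinate, the two weights supply the factor 2 contained in $\psi_K$. Substituting $\iota$ for $\delta\Lambda$ gives
$$
\int\frac{E\{a(t)J(t)e^{\gamma^\top X^C}\}}{m_0(t)}\,dM(t)
+\zeta^\top E\int a(X^C-\bar x)J\,d\Lambda.
$$
By the martingale isometry, this is $\Pi\int a\,dM$, where $\Pi$ projects onto the space of Cox scores $\int\{w(t)+u^\top X^C\}\,dM$. Since $\Pi\alpha=0$, we have $b=-\Pi\psi$. Expansion of (A.5) in $\beta$ proves (A.3).

Finally, substituting $\tilde\beta$ and $\hat S$ and truncating changes each pair contribution and its derivative by $O_p(n^{-1/2})$, uniformly over pairs. The remaining averages are bounded $\ell^2$-valued U-statistics or, conditionally on $O_i$, averages of independent bounded vectors. Their mean squared errors are $O(n^{-1})$, proving (A.2). ∎

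**Proof of Theorem 1.** Lemmas 3 and 4 give (7). For an augmented pair estimator, Lemma 1 gives $c^\top f\in\mathcal A_c$. Thus $c^\top(f-\varphi)\in\mathcal A_0$, and orthogonality gives (8).

The CHW and RCW pair scores have the full data score in (2) as their conditional mean given $(\mathcal F_1,\mathcal F_2)$. Their corrections for fitting $S$ are integrals against $M$, so both are augmented pair estimators. When the PIM holds, the infimum defining $\Omega^{\rm P}$ is over a larger set than that defining $\Omega^{\rm W}$. ∎

**Proof of Corollary 1.** By Lemma 3, the quadratic criterion divided by $n$ converges uniformly to its population version. If $\operatorname{Var}\{c^\top(\varphi-\varphi^{\rm CTW})\}>0$, then $\hat\alpha$ converges to the unique population minimizer, whose value is no larger than those at $0$ and $1$. Otherwise the two estimators of the contrast differ by $o_p(n^{-1/2})$, and every $\hat\alpha\in[0,1]$ gives the same limit. Theorem 1 completes the comparison. ∎

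### A3.3 Proof of Theorem 3

For bounded $f(X,Y)$, equation (A.1) gives
$$
\nu f=Wf+\int\frac{Q_tf}{S}\,dM=f-\int\frac{f-Q_tf}{S}\,dM.
$$
The martingale isometry and the definition of $Q_t$ show that this is orthogonal to $\mathcal T$. Thus $\nu f=(I-\Pi_{\mathcal T})Wf$, where $\Pi_{\mathcal T}$ projects onto $\mathcal T$.

With the true nuisance functions, (6) therefore has projection $(I-\Pi_{\mathcal T})\psi$ and derivative $A$, apart from zero balancing coordinates. The corresponding closed affine space is contained in $\mathcal A_c$ and contains $c^\top\varphi$. Hence Lemmas 2 and 3 apply to this projection, with the same $\varphi$ and with $\Pi=0$.

Identity (A.1) also holds for the fitted quantities. Conditioning first on $\mathcal F$ and then on the history gives
$$
E(\hat\nu f-f\mid X)=E\Big\{\int_0^{Y_0}(\hat Q_t-Q_t)f\;\frac{S}{\hat S}\,d(\Lambda-\hat\Lambda)\ \Big|\ X\Big\}.
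$$
The measures $\nu$ and $\hat\nu$ have uniformly bounded total variation. Apply the last display to each member of a pair. The mean of (6) and its derivative are then changed by $O(r_n)$ in $\ell^2$, uniformly near $\beta^0$.

For each of the finitely many pairs of folds, condition on the fitting fold. The average difference between fitted and true contributions is a one-sample or two-sample U-statistic. Its mean is $O(r_n)$ and its variance is $O(e_n^2/n)$. In both (a) and (b), the first $p$ equations are $O_p(r_n+n^{-1/2})$ at $\beta^0$. Their derivatives converge uniformly nearby, by the bounds in C.2. The inverse function theorem gives a local root with $\tilde\beta-\beta^0=O_p(r_n+n^{-1/2})$.

For (a), these bounds and the Hoeffding decomposition give (A.3). The pair average of the squared differences is $O_p(\varepsilon_n^2)$, so Jensen's inequality and the last paragraph of the proof of Lemma 4 give (A.2). Lemma 3 proves (a).

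For (b), $\hat A\to A$ in probability, $\hat\Sigma$ is bounded in probability, and
$$
\lambda_n\hat G\hat G^*\preceq\hat\Omega\preceq\|\hat\Sigma+\lambda_n\|(\hat A^*\hat A)^{-1}.
$$
Therefore $\hat\beta-\tilde\beta=O_p\{\lambda_n^{-1/2}(r_n+n^{-1/2})\}=o_p(1)$. ∎

## A4 The semiparametric lower bound

### A4.1 Submodels that preserve the probabilistic index

For functions of $R$, define the alternating form
$$
\omega(e,e')=\iint k(r,r')e(r)e'(r')\,dP_R(r)\,dP_R(r').
$$
The PIM states that $\omega(f_{V_1},f_{V_2})=\mu_{12}-1/2$, and (9) reads $(Te)(v)=\omega(e,f_v)$. The class of functions in the next lemma is that of Vermeulen et al. (2023). Our proof obtains it from explicit submodels, using the classical symplectic transvections (Artin, 1957).

**Lemma 5.** *Assume E.1–E.2. If $d\in L_0^2(\mathcal F)$ is orthogonal to the score of every path in $\mathcal M_{\rm P}$ with constant $\beta$, then $d\in\mathcal G^F$.*

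*Proof.* Consider paths $(1+ts)\,dP$ with bounded mean zero $s$. If $s=s(V)$ or $E(s\mid V,R)=0$, the law of $R$ given $V$ is unchanged. Orthogonality to these scores gives $d=d(V,R)$ and $E(d\mid V)=0$.

Next take $f_v^t=f_v+ta(v)e$, with $a$ bounded and $e\in L_0^2(P_R)$ bounded. By E.1 these are densities for small $t$. Since $\omega(e,e)=0$,
$$
\omega(f_v^t,f_{v'}^t)=\omega(f_v,f_{v'})+t\{a(v)Te(v')-a(v')Te(v)\}.
$$
The PIM is thus preserved exactly if $a=Te$ or $Te=0$. The score is $a(V)e(R)/f_V(R)$.

Put $d^\circ(v,r)=d(v,r)-\int d(v,\cdot)\,dP_R$, which belongs to $L^2(P_V)\otimes L_0^2(P_R)$ by E.1. In this product space, orthogonality, continuity, and E.2 give
$$
\langle d^\circ,Te\otimes e\rangle=0\ \text{ for all }e,\qquad
\langle d^\circ,a\otimes e\rangle=0\ \text{ for all }a\text{ and all }e\in\ker T. \tag{A.6}
$$

The operator $T$ is Hilbert–Schmidt. Write its singular system as $Te_l=\sigma_la_l$ and $T^*a_l=\sigma_le_l$, with $\sigma_l>0$. The second relation in (A.6) gives an orthogonal expansion
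$$
d^\circ=\sum_{j,l}d_{jl}\,a_j\otimes e_l+\sum_lb_l\otimes e_l,\qquad T^*b_l=0.
$$
Polarizing the first relation gives $\sigma_jd_{jl}+\sigma_ld_{lj}=0$. With $[a,b]=a\otimes T^*b-b\otimes T^*a$, it follows that
$$
d^\circ=\sum_{j<l}\frac{d_{jl}}{\sigma_l}[a_j,a_l]+\sum_l\frac1{\sigma_l}[b_l,a_l]. \tag{A.7}
$$
This series converges because it only regroups the orthogonal expansion.

By E.1, the centering map $u\mapsto u-E(u\mid V)$ is continuous from the product space into $L^2(\mathcal F)$. It sends $d^\circ$ to $d$. Up to a constant, $T^*b(r)=E\{b(V)k(r,R)\}$. Centering therefore sends $[a,b]$ to $\psi_\kappa/2$, where $\kappa(v,v')=a(v)b(v')-b(v)a(v')$. Applying it to (A.7) proves the lemma. ∎

### A4.2 Proof of Theorem 2

Consider a path with score $s$, holding $S$ fixed. Its observed data score is $E(s\mid O)$. Each full data pair equation has a bounded kernel and is zero along the path. Expanding the first $p$ equations shows that $\beta$ has a derivative $\dot\beta$. Expanding all of them gives
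$$
E\{\psi\,E(s\mid O)\}=E(\psi s)=A\dot\beta. \tag{A.8}
$$
For the balancing coordinates both sides are zero. Apply $G_\lambda$ and let $\lambda\downarrow0$ to obtain $E\{\varphi E(s\mid O)\}=\dot\beta$. Scores for $S$ belong to $\mathcal T$ and are orthogonal to $\varphi$. Thus $\varphi$ is a gradient in each of the three censoring models.

Let $d$ be the residual after projecting $c^\top\varphi$ onto the closed span of the scores $E(s\mid O)$. Then $E(d\mid\mathcal F)$ has mean zero and is orthogonal to every full data score. In $\mathcal M_{\rm W}$ it is therefore zero, so $d\in\mathcal T\subset\mathcal A_0$.

In $\mathcal M_{\rm P}$, Lemma 5 gives $d\in\mathcal G$, so $d=\lim\langle u_m,\psi\rangle$ for some $u_m$. For the scores $s_l$ supplied by E.3, equation (A.8) gives
$$
(A^*u_m)_l=E\{\langle u_m,\psi\rangle s_l\}\to E(ds_l)=0.
$$
Again $d\in\mathcal A_0$.

In both models, Lemma 2 now gives $Ed^2=E(d\,c^\top\varphi)=0$. Hence $\varphi$ is the canonical gradient. Its covariance bounds that of every regular estimator, a conclusion that does not require a convex tangent set (van der Vaart, 1998, Theorem 25.20). An asymptotically linear estimator with this influence function is regular and efficient (ibid., Lemma 25.23). ∎

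### A4.3 An example satisfying E.1–E.3

Let $X=V$ be bounded, and let $V^\top\beta^0$ have infinite support. With $a=\tanh(\beta^\top V/2)$, give $R\in[-1,1]$ the Poisson kernel density
$$
\frac{1-a^2}{2(1-2ar+a^2)^{3/2}}=\frac12\sum_{j\ge0}(2j+1)a^jP_j(r),
$$
where $P_j$ is the Legendre polynomial. Interpret $R<0$ as death at $L(1+R)$, and $R\ge0$ as survival through $L$ with a nonfatal event at $LR$. Then $k(r,r')=\operatorname{sgn}(r-r')/2$.

Integrating $k(r,\cdot)$ against this density gives $\frac12\sum_ja^j\{P_{j+1}(r)-P_{j-1}(r)\}$, with $P_{-1}=0$. By orthogonality,
$$
E(H_{12}\mid V_1,V_2)=\frac12+\frac{a_1-a_2}{2(1-a_1a_2)}=\operatorname{expit}\{\beta^\top(V_1-V_2)\}.
$$
Condition E.1 holds because $|a|$ is bounded away from one. Varying $\beta$ gives E.3.

If $Te=0$, its power series in $a$ vanishes identically. The moments $c_j=\int eP_j\,dP_R$ then satisfy $c_0=c_1=0$ and $c_{j+1}=c_{j-1}$. Hence $e=0$, which gives E.2.

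## A5 Proofs of the efficiency comparisons

### A5.1 Proof of Proposition 1

Take $L=4$, $Z_{12}=K^0_{12}=V_1-V_2$, and $P(V=1)=P(V=-1)=\delta/2$, with $V=0$ otherwise. Individuals with $|V|=1$ survive beyond $L$ and have a nonfatal event uniformly on $(2,3)$. For $0<\theta<1/2$, an individual with $V=0$:

- dies uniformly on $(0,1)$ without a nonfatal event, with probability $\theta$;
- survives beyond $L$ with a nonfatal event uniform on $(0,1)$, with probability $1/2-\theta$;
- has no event through $L$, with probability $1/2$.

Every conditional probabilistic index is $1/2$, so the PIM holds with $\beta^0=0$. Independently of everything else, let $C$ be uniform on $(1,2)$ with probability $1/2$ and exceed $L$ otherwise. Put $w=2I(C>L)$, so that $(1-w)^2=1$.

We recall the three weights applied to the residual $H_{12}-1/2$. CHW uses $W_1W_2$. RCW uses $W_1(t)W_2(t)$ at $t=Y_{01}\wedge Y_{02}$. CTW agrees with RCW on fatal comparisons and ties. For a nonfatal comparison, it takes $t$ to be the earlier nonfatal event time and multiplies by the conditional probability, given the observed records, that both individuals survive through $L$. Here that probability is zero after an observed death and one otherwise.

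Fix an individual with $|V_1|=1$ and average the weighted residual over an independent individual with $V_2=0$. The results are
$$
m^{\rm CHW}=0,\qquad m^{\rm RCW}=\frac\theta2(1-w_1),\qquad m^{\rm CTW}=\frac14(1-w_1).
$$
Indeed, wins and losses cancel under CHW. RCW replaces the factor $w_1$ by one on wins of total probability $\theta$, and CTW does so on wins of total probability $1/2$.

The weighted residuals are bounded by 2 and do not depend on the signs of $V_1,V_2$. For each method $\star$, the projection of the estimating function is therefore $2V_1\{(1-\delta)m^\star+O(\delta)\}$. The same sign symmetry makes the derivative with respect to $S$ zero. The derivative in $\beta$ has magnitude $E(V_1-V_2)^2/4=\delta/2$. As $\delta\downarrow0$,
$$
\delta\,\Omega^{\rm CHW}\to0,\qquad \delta\,\Omega^{\rm RCW}\to4\theta^2,\qquad \delta\,\Omega^{\rm CTW}\to1.
$$
Choosing $4\theta^2<1/N$ and then $\delta$ small proves the first chain of inequalities.

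On $|V|=1$, we have $\psi_{K^0}=2\delta V(T_1-5/2)$, where $T_1$ is the nonfatal event time. This has positive variance, so (3) and Jensen's inequality give $\Omega^{\rm W}>0$.

Finally, take $\kappa=V_1I(V_2=0)-V_2I(V_1=0)$. Then $\psi_\kappa=0$. For $|V_1|=1$ this holds because the individual beats exactly half of the group $V=0$, and for $V_1=0$ it holds by sign symmetry. But $a_\kappa=\delta(1-\delta)/2>0$. Equation (3) gives $\Omega^{\rm P}=0$. ∎

### A5.2 Proof of Proposition 2

Write $\tilde B=B-EB$. Differentiating the identity for $F_u$ gives
$$
E\{(H_{12}-\mu_{12})\ell_{\eta_1}(R_1)\mid V_1,V_2\}=(g^{-1})'(\eta_1-\eta_2).
$$
The right side is symmetric in the two individuals. Antisymmetry of the instruments then yields
$$
A^*u=E\{\langle u,\psi\rangle(V-EV)\ell\}. \tag{A.9}
$$
In particular, $E(\varphi_1\tilde B\ell)=1$.

For bounded $a,b$, consider $\kappa=\tilde B_1a(V_1^\circ)b(V_2^\circ)-\tilde B_2a(V_2^\circ)b(V_1^\circ)$. Independence of $B$ gives
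$$
\psi_\kappa=2\tilde Ba(V^\circ)\big[T^*b(R)-E\{T^*b(R)\mid V^\circ\}\big].
$$
Since $T$ is injective and $Te$ depends only on $V^\circ$, these functions $T^*b$ are dense in $L_0^2(P_R)$. Hence $\mathcal G^F$ contains $\tilde Bd(V^\circ,R)$ for every square-integrable $d$ with $E(d\mid V^\circ)=0$.

Positivity gives $E\{E(s\mid O)^2\}\ge\epsilon Es^2$. Thus $\mathcal I>0$, and its minimum is attained at some $s^*$. Put $m=E(s^*\mid O)$, which is independent of $B$. The first-order condition says that $E(m\mid V^\circ,Y)$ is orthogonal to every $s$ with $E(s\mid V^\circ,R)=0$. It is therefore a function of $(V^\circ,R)$, and it has mean zero given $V^\circ$. Consequently
$$
\tilde Bm\in\mathcal G,\qquad E(m\ell)=E(ms^*)=Em^2=\mathcal I.
$$
By Lemma 1 and (A.9), the function $\tilde Bm/\{\operatorname{Var}(B)\mathcal I\}$ belongs to $\mathcal A_c$ for the first unit vector $c$. This gives $\Omega^{\rm P}_{11}\le1/\{\operatorname{Var}(B)\mathcal I\}$.

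Conversely, $E(\varphi_1\mid\mathcal F)\in\mathcal G^F$ is a function of $(V,R)$, and $E(s^*\mid V,R)=\ell$. Hence
$$
1=E(\varphi_1\tilde B\ell)=E(\varphi_1\tilde Bs^*)=E(\varphi_1\tilde Bm).
$$
The Cauchy–Schwarz inequality gives the reverse bound. ∎
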